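\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Consensus Sampling from Black-Box Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
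Consensus sampling and near access-free generation combine $k$ language models so that every event is at most $R$ times as likely as it is, on average, under the $s$ models that make it least likely. The known algorithms need exact output probabilities, which deployed models often withhold or report with noise. We show that the guarantee can be kept \emph{exactly} without these probabilities, and we determine the cost. Fix $k$ and $R$, let responses have length $n$, and ask for an output law within total variation distance $\eps$ of that of the exact-probability algorithm.
\begin{itemize}
\item With \emph{next-token samples} alone, $\Theta(n^2K/\eps)$ expected queries are necessary and sufficient, where $K$ bounds the next-token support size.
\item With \emph{noisy logits} of relative variance $\sigma^2$, the complexity is $n+n^2\sigma^2/\eps$, up to a factor of $O(\log^2\frac1\eps)$.
\item The quadratic cost comes from the guarantee itself. For large $n$, every safe sampler that usually answers when the models are identical needs $\Omega(n^2K/\log 2R)$ next-token samples.
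\end{itemize}
For two models we also obtain a sample-only copyright protection algorithm whose budget is within $O(\eps)$ of optimal. Our samplers turn the multilevel total variation estimator of Price, Tian, Xun and Zhu into an acceptance rule that can only err toward abstaining.
\end{abstract}

\section{Introduction}

Suppose that we have $k$ language models and believe that $s$ of them are safe, but we do not know which. We may also be unable to recognize an unsafe response. The \emph{consensus sampling} algorithm of Kalai, Kalai and Zamir~\cite{KKZ} handles this situation. It runs $R$ rounds of rejection sampling and abstains if all of them fail. The probability that its output lies in any given set is at most $R$ times the average probability of that set under the safe models. The case $k=2$, $s=1$ goes back to the copyright protection algorithm of Vyas, Kakade and Barak~\cite{VKB}, in which two models are trained on disjoint data and the safe one is whichever did not see a given work.

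Both algorithms evaluate the probability of a candidate response under every model, and their proofs need these values to be exact. This is a substantial restriction. Many services return only sampled tokens, and the logits of those that return more can vary between calls~\cite{He,PTXZ}. Estimates that are correct with high probability are a poor substitute. The events of concern, such as reproducing a long passage verbatim, may have exponentially small probability, and an additive error swamps a multiplicative guarantee for such events.

We therefore ask whether the exact guarantee can be obtained from samples or noisy logits, and how many queries this takes. To our knowledge, neither an algorithm nor a lower bound has appeared for this problem.

Our starting point is the work of Price, Tian, Xun and Zhu~\cite{PTXZ} on estimating the total variation (TV) distance between autoregressive models $\pi$ and $\mu$. They draw a response $x$ from the mixture of the models and estimate the bounded quantity $\frac{|\pi(x)-\mu(x)|}{\pi(x)+\mu(x)}$, controlling its error only on average over the mixture. They then couple estimates of increasing accuracy on the same $x$, so that the expensive ones are rarely needed. For two models, the acceptance probability of consensus sampling is one minus this quantity. We use their scheme to make the accept-or-reject decision. The new difficulty is that errors may no longer average out across responses: no single $x$ may be accepted too often.

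\subsection{Our results}

Let $p_1,\dots,p_k$ be autoregressive models on $\Sigma^n$, and let $1\le s<k$. A sampler outputs a response or abstains. It is \emph{$R$-safe} if, on every instance, its output law $q$ satisfies
\begin{equation}\label{eq:safe}
q(U)\le R\cdot\frac1s\sum_{i\in S}p_i(U)\qquad\text{for all }U\subseteq\Sigma^n\text{ and all }S\subseteq[k]\text{ with }|S|=s.
\end{equation}
We write $q_R^\star$ for the output law of consensus sampling with exact probabilities. In the informal statements below, $k$ is a constant.

\paragraph{Sample access.} A query names a model and a prefix, and returns one next token. Let $K$ bound the support size of every next-token distribution.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:upper},~\ref{thm:lower}]\label{thm:intro-sample}
There is an $R$-safe sampler whose output law is within TV distance $\eps$ of $q_R^\star$ and which makes $O(R\log^2(2R)\cdot\frac{n^2K}{\eps})$ expected queries. For every $R$, any sampler within distance $\eps$ of $q_R^\star$, safe or not, needs $\Omega(\frac{n^2K}{\eps})$ expected queries.
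\end{theorem}

The bounds match in $n$, $K$ and $\eps$ simultaneously, with no logarithmic factors. Estimating a single probability $p_i(x)$ to relative error $\eps$ takes $\Omega(n^2/\eps^2)$ queries~\cite{AFL}, so for fixed $K$ and small $\eps$ the whole sampler is cheaper than one such estimate.

The upper bound has two ingredients. The first is a multilevel acceptance rule that is safe whenever its inputs are unbiased. The second is an exact sampler for the posterior over which model produced $x$, with average cost $O(n^2K)$. The lower bound rests on an uncertainty argument. Consensus sampling favors responses on which the models agree, so it narrows the distribution of the log-likelihood ratio. A sampler with few queries knows too little about this ratio to narrow it.

For two models the approximation can be made pointwise, and abstention can be removed.

\begin{theorem}[Informal, cf.\ Theorem~\ref{thm:naf}]
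Let $Z=1-\TV(\pi,\mu)>0$. With $O(\frac{n^2K}{\eps Z})$ expected queries, one can sample from a law $q$ on $\Sigma^n$ such that $q(x)=(1\pm O(\eps))\min(\pi(x),\mu(x))/Z$ for every $x$.
\end{theorem}

In the language of~\cite{VKB}, this law is near access-free with budget $\log\frac1Z+O(\eps)$ in max-divergence. No law on $\Sigma^n$ has a budget below $\log\frac1Z$ against both models.

One might hope to avoid the quadratic cost by giving up on $q_R^\star$ and using some other safe rule. This is not possible.

\begin{theorem}[Informal, cf.\ Theorem~\ref{thm:lower-safe}]
For large $n$, every $R$-safe sampler that answers with probability at least $\frac12$ on identical models needs $\Omega(\frac{n^2K}{\log 2R})$ expected queries.
\end{theorem}

\paragraph{Noisy logits.} In the model of~\cite{PTXZ}, a query returns an unbiased estimate of the next-token distribution with relative variance $\sigma^2$.

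\begin{theorem}[Informal, cf.\ Theorem~\ref{thm:noisy}, Corollary~\ref{cor:noisy}]
For fixed $R$, there is an $R$-safe sampler within distance $\eps$ of $q_R^\star$ that makes $O(n+\frac{n^2\sigma^2}{\eps}\log^2\frac1\eps)$ expected queries, and $\Omega(n+\frac{n^2\sigma^2}{\eps})$ are necessary.
\end{theorem}

Safety uses only unbiasedness and independence across queries, so it holds even if $\sigma$ is misspecified. Table~\ref{tab:summary} collects the bounds. Our upper bounds are polynomial in $k$, $R$ and $1/Z$, and we do not claim optimality in these parameters.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Oracle}&\textbf{Plug-in baseline}&\textbf{Our upper}&\textbf{Our lower}\\
\midrule
Sampling&$n^2K/\eps^2$&$n^2K/\eps$&$n^2K/\eps$\\[.3em]
Noisy logit&$n+n^2\sigma^2/\eps^2$&$n+n^2\sigma^2\log^2(1/\eps)/\eps$&$n+n^2\sigma^2/\eps$\\
\bottomrule
\end{tabular}
\caption{Expected queries for fixed $k$ and $R$, up to constants. The baseline runs the exact-probability algorithm on the empirical models of~\cite{PTXZ}, learned to TV error $O(\eps)$.}
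\label{tab:summary}
\end{table}

\subsection{Related work}

\textbf{Safe aggregation of generative models.} The guarantee~\eqref{eq:safe} and the target laws are due to~\cite{VKB,KKZ}. Later work includes a variant of consensus sampling~\cite{RCS} and decoding against a designated safe model~\cite{Anchored}, both of which use probabilities, and a study of per-token budgets and selection~\cite{Vij}. When the safe model is known, selecting among $R$ of its samples inflates its probabilities by at most $R$ and needs no logits. The difficulty here is that the safe models are unknown.

\textbf{Prefix oracles.} Adar, Fischer and Levi~\cite{AFL} simulate sampling and probability queries for a distribution on $\{0,1\}^n$ from prefix samples. From~\cite{PTXZ} we take the noisy oracle, the $\chi^2$ bound for empirical models, and the multilevel scheme described above, which builds on multilevel Monte Carlo~\cite{Giles}. Our lower bounds concern sampling, and they do not address the complexity of TV estimation.

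\textbf{Bernoulli factories.} Producing new coins from coins of unknown bias is a classical problem~\cite{KO}. Algorithm~\ref{alg:ml} is a relative of the envelope constructions of Nacu and Peres~\cite{NP} and of \L atuszy\'nski et al.~\cite{LKPR}. Its size-biased start is the device behind pseudo-marginal methods~\cite{AR}. The random walk in Theorem~\ref{thm:naf} is a standard way to approximately double a coin. In Section~\ref{ssec:attr}, the base case is the Bernoulli race of~\cite{DHKN}, and the recursive merging was proposed by Stumpf-F\'etizon and Gon\c{c}alves~\cite{SG} for factorized likelihoods. What we add there is a cost bound that holds for every pair of autoregressive models, and an extension to $k$ models that preserves it. Related exact sampling problems are studied in~\cite{FKT,Powering}.

\section{Preliminaries}

We set up notation in Section~\ref{ssec:not}, state the access models in Section~\ref{ssec:or}, and describe the target law and our problem in Section~\ref{ssec:cs}.

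\subsection{Notation}\label{ssec:not}

A \emph{model} $p$ assigns a distribution $p(\cdot\mid u)$ on a finite alphabet $\Sigma$ to every prefix $u$ of length less than $n$. It defines $p(x)=\prod_{t=1}^np(x_t\mid x_{<t})$ for $x\in\Sigma^n$. If an interface refuses prefixes of probability zero, we read the refusal as a fixed token, which does not change $p(x)$. We write $\mathbf p(x)=(p_1(x),\dots,p_k(x))$. The symbol $\bot$ denotes abstention, $e_j$ is a standard basis vector, and $(a)_+=\max(a,0)$. Logarithms are natural unless subscripted. Algorithms may use exact real arithmetic, and only oracle queries are counted.

\subsection{Oracle definitions}\label{ssec:or}

Both oracles take a pair $(i,u)$. Each answer is drawn afresh from a law that depends only on this pair.

\begin{definition}[Prefix sampler oracle]\label{def:samp}
The oracle returns a token drawn from $p_i(\cdot\mid u)$. We assume that each of these distributions has support size at most $K$.
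\end{definition}

\begin{definition}[Noisy prefix distribution oracle~\cite{PTXZ}]\label{def:noisy}
The oracle returns a random distribution $Y$ on $\Sigma$ such that $\E Y=p_i(\cdot\mid u)$ and $\sum_{a:\,p_i(a\mid u)>0}\Var[Y_a]/p_i(a\mid u)\le\sigma^2$.
\end{definition}

The empirical distribution of $r$ answers of the first oracle is an instance of the second, with $\sigma^2=(K-1)/r$.

\subsection{Properties of consensus sampling}\label{ssec:cs}

For $v\in\mathbb R_{\ge0}^k$, define
\[
M(v)=\frac1k\sum_{i=1}^kv_i,\qquad \Phi(v)=\min_{|S|=s}\frac1s\sum_{i\in S}v_i,\qquad \lambda(v)=M(v)-\Phi(v)\ge0.
\]
The function $\Phi$ is concave, monotone, positively homogeneous, and $1$-Lipschitz in $\ell_\infty$. Condition~\eqref{eq:safe} is equivalent to $q(x)\le R\,\Phi(\mathbf p(x))$ for all $x$. We abbreviate the mixture $M(\mathbf p(x))$ by $M_x$, and set $Z=\sum_x\Phi(\mathbf p(x))$.

A round of consensus sampling draws $x$ from the mixture and accepts it with probability $\Phi(\mathbf p(x))/M_x$. After at most $R$ rounds, the output law is
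\begin{equation}\label{eq:target}
q_R^\star(x)=c_R(Z)\,\Phi(\mathbf p(x)),\qquad c_R(Z)=\sum_{0\le j<R}(1-Z)^j\le\min\Big(R,\frac1Z\Big),
\end{equation}
with the remaining mass on $\bot$. The factor $c_R(Z)$ is also the expected number of rounds. When $Z>0$, formula~\eqref{eq:target} makes sense for $R=\infty$.

\begin{problem}[Black-box consensus sampling]\label{prob}
Given an integer $R\ge1$, an accuracy $\eps\in(0,\frac12]$, and oracles for $p_1,\dots,p_k$, produce a sample from a law $q$ that satisfies~\eqref{eq:safe} exactly and has $\TV(q,q_R^\star)\le\eps$.
\end{problem}

\begin{remark}[Complete responses are not enough]
Suppose that a safe sampler can only draw complete responses, and that all models are uniform on $[K]^n$. It cannot output $x$ if $s$ of the models never returned $x$, because the same transcript has positive probability when $x$ is removed from the supports of those models. So at least two models must have returned $x$. By the birthday bound, answering with constant probability takes $\Omega(K^{n/2})$ draws.
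\end{remark}

\section{Consensus Sampling via Unbiased Replicas}\label{sec:ml}

This section implements one round of consensus sampling from unbiased estimates of $\mathbf p(x)$, without reference to a particular oracle. Section~\ref{ssec:con} gives the algorithm and proves that it is safe. Section~\ref{ssec:prune} bounds the additional probability of abstaining.

\subsection{Sampler construction}\label{ssec:con}

\begin{definition}[Replica source]
A replica source specifies, for each $x$ with $M_x>0$, a law $\calR_x$ on $\mathbb R_{\ge0}^k$ with mean $\mathbf p(x)$. It provides a starting pair $(X,V_0)$ with
\[
\Pr[X=x,\ V_0\in\dd v]=M(v)\,\calR_x(\dd v),
\]
followed by any number of independent draws from $\calR_X$. We call $V_0$ and these draws \emph{replicas}.
\end{definition}

Note that $\Pr[X=x]=M_x$. Let $\calR_x^{(\ell)}$ be the law of the average of $2^\ell$ independent draws from $\calR_x$. By Jensen's inequality, the mean of $\Phi$ under this law is at most $\Phi(\mathbf p(x))$. We would like to output $x$ with this probability for a large level $\ell=L$, while usually drawing far fewer than $2^L$ replicas.

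Algorithm~\ref{alg:ml} keeps track of the amount $D_\ell$ by which the candidate has missed acceptance. Each level doubles the number of replicas, and concavity releases some additional acceptance mass $\Delta_\ell\ge0$. The update gives this mass to the nearest misses. Distant misses can then be \emph{pruned}, according to margins $m_\ell>0$ that we choose later.

\begin{algorithm}[h]
\caption{$\mathsf{MultilevelRound}(L,m_0,\dots,m_{L-1})$}\label{alg:ml}
\begin{algorithmic}[1]
\State Draw the starting pair $(X,V_0)$ and an independent uniform $U\in[0,1]$
\State $D_0\gets U\cdot M(V_0)-\Phi(V_0)$
\For{$\ell=0,1,\dots,L$}
\State \textbf{if} $D_\ell\le0$ \textbf{then return} $X$
\State \textbf{if} $\ell=L$ \textbf{then return} $\bot$
\State \textbf{if} $D_\ell>m_\ell M(V_\ell)$ \textbf{then return} $\bot$ \Comment{Pruning}\label{line:prune}
\State $V_\ell'\gets$ average of $2^\ell$ fresh replicas,\quad $V_{\ell+1}\gets\frac12(V_\ell+V_\ell')$
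\State $\Delta_\ell\gets\Phi(V_{\ell+1})-\frac12\big(\Phi(V_\ell)+\Phi(V_\ell')\big)$
\State $D_{\ell+1}\gets\frac12\big(D_\ell+\min(D_\ell,\lambda(V_\ell'))\big)-\Delta_\ell$
\EndFor
\end{algorithmic}
\end{algorithm}

By homogeneity, the algorithm only needs the replicas up to a common positive factor. The \emph{unpruned process} is the same algorithm, with the same randomness, but without Line~\ref{line:prune}.

\begin{lemma}\label{lem:inv}
Fix $x$ and $\ell\le L$. In the unpruned process, the law of $(V_\ell,D_\ell)$ restricted to the event $\{X=x,\ D_0>0,\dots,D_\ell>0\}$ is
\[
\calR_x^{(\ell)}(\dd v)\,\ind(0<y\le\lambda(v))\,\dd y.
\]
\end{lemma}

\begin{proof}
Given $V_0=v$, the variable $D_0$ has density $1/M(v)$ on $[-\Phi(v),\lambda(v)]$. This cancels the factor $M(v)$ in the starting law, which proves the case $\ell=0$.

For the inductive step, we use the following identity, valid for $a,b\ge0$ and measurable $h\ge0$:
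\begin{equation}\label{eq:merge}
\frac12\int_0^ah\Big(\frac{y+\min(y,b)}2\Big)\dd y+\frac12\int_0^bh\Big(\frac{y+\min(y,a)}2\Big)\dd y=\int_0^{(a+b)/2}h(y)\,\dd y.
\end{equation}
To check it, assume $a\le b$. The range $y\le a$ of the two integrals contributes $\int_0^ah$. The range $a<y\le b$ of the second contributes $\int_a^{(a+b)/2}h$ after a change of variables.

By induction, $(V_\ell,V_\ell',D_\ell)$ has restricted law $\calR_x^{(\ell)}(\dd v)\calR_x^{(\ell)}(\dd v')\ind(0<y\le\lambda(v))\dd y$. The product measure, $V_{\ell+1}$ and $\Delta_\ell$ are all symmetric in $(v,v')$. We may therefore average over the two orders and apply~\eqref{eq:merge} with $a=\lambda(v)$ and $b=\lambda(v')$. This replaces the law of $D_{\ell+1}$ by Lebesgue measure on
\[
\Big(-\Delta_\ell,\ \frac{\lambda(v)+\lambda(v')}2-\Delta_\ell\Big]=\big(-\Delta_\ell,\ \lambda(V_{\ell+1})\big],
\]
where the equality uses the linearity of $M$. Since $\Delta_\ell\ge0$, restricting to $D_{\ell+1}>0$ leaves $(0,\lambda(V_{\ell+1})]$. Finally, $(v+v')/2$ has law $\calR_x^{(\ell+1)}$ under the product measure.
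\end{proof}

\begin{lemma}\label{lem:safe}
The unpruned process outputs $x$ with probability $\int\Phi\,\dd\calR_x^{(L)}$. For any margins, the output law $q$ of Algorithm~\ref{alg:ml} satisfies $q(x)\le\Phi(\mathbf p(x))$. Conditioned on $X=x$, the expected number of replicas is at most $1+\sum_{\ell<L}2^\ell m_\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inv}, the unpruned process outputs $x$ with probability
\[
M_x-\int\lambda\,\dd\calR_x^{(L)}=\int\Phi\,\dd\calR_x^{(L)}\le\Phi(\mathbf p(x)).
\]
Pruning only turns outputs into $\bot$. The $2^\ell$ fresh replicas of level $\ell$ are drawn only if $0<D_\ell\le m_\ell M(V_\ell)$. By Lemma~\ref{lem:inv}, this occurs together with $X=x$ with probability at most $m_\ell\int M\,\dd\calR_x^{(\ell)}=m_\ell M_x$.
\end{proof}

\subsection{The loss from pruning}\label{ssec:prune}

Safety required no accuracy from the replicas. To bound abstention, it suffices to control their error on average over the mixture. Let
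\[
\err_x(v)=\frac{|\Phi(v)-\Phi(\mathbf p(x))|+|M(v)-M_x|}{M_x},\qquad
A_\gamma=\sup_{r\ge1}\sqrt r\,\Big(\sum_xM_x\,\E\big[\err_x(\overline V_{x,r})^\gamma\big]\Big)^{1/\gamma},
\]
where $\overline V_{x,r}$ is the average of $r$ independent draws from $\calR_x$. We allow $A_\gamma=\infty$.

\begin{lemma}\label{lem:loss}
The output law $q$ of Algorithm~\ref{alg:ml} satisfies
\[
\TV(q,q_1^\star)\le A_22^{-L/2}+\sum_{\ell<L}\ \min_{\gamma\in\{2,4\}}\frac{(12A_\gamma2^{-\ell/2})^\gamma}{m_\ell^{\gamma-1}}.
\]
\end{lemma}

\begin{proof}
Since $q(x)\le q_1^\star(x)$ on $\Sigma^n$, the distance equals $Z-\sum_xq(x)$. By Lemma~\ref{lem:safe} and Cauchy--Schwarz, the unpruned process answers with probability at least $Z-A_22^{-L/2}$. It remains to bound, for each $\ell$, the probability that the unpruned process has $D_\ell>m_\ell M(V_\ell)$ and later accepts. This probability is zero if $m_\ell\ge1$, since $D_\ell\le\lambda(V_\ell)\le M(V_\ell)$. Assume $m_\ell<1$.

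Fix $X=x$, and imagine that the replicas of all levels are drawn in advance. While the process runs we have $D_j\le\lambda(V_j)$, and so
\[
D_j-D_{j+1}\le\tfrac12|\lambda(V_j)-\lambda(V_j')|+\Delta_j\le M_x\zeta_j,\qquad
\zeta_j:=\err_x(V_j)+\err_x(V_j')+\err_x(V_{j+1}).
\]
Later acceptance thus requires $D_\ell\le M_x\sum_{\ell\le j<L}\zeta_j$. Also, $m_\ell M(V_\ell)\ge M_x(m_\ell-\err_x(V_\ell))$. Hence $D_\ell$ must lie in an interval of length at most $M_x(\Xi-m_\ell)_+$, where
\[
\Xi=\err_x(V_\ell)+\sum_{\ell\le j<L}\zeta_j.
\]
This interval depends only on $V_\ell$ and on fresh replicas. By Lemma~\ref{lem:inv}, the probability in question is at most $\E(\Xi-m_\ell)_+$, where now $x$ is drawn from the mixture and all replicas are independent draws from $\calR_x$. Under this law, Minkowski's inequality gives
\[
(\E\,\Xi^\gamma)^{1/\gamma}\le\Big(1+\frac3{1-2^{-1/2}}\Big)A_\gamma2^{-\ell/2}\le12A_\gamma2^{-\ell/2}.
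\]
The claim follows from $(\Xi-m_\ell)_+\le\Xi^\gamma/m_\ell^{\gamma-1}$.
\end{proof}

\section{Consensus Sampling via Prefix Sampler Queries}\label{sec:samp}

We now work with the oracle of Definition~\ref{def:samp}. Section~\ref{ssec:attr} constructs bounded replicas, Section~\ref{ssec:up} derives the upper bounds, and Section~\ref{ssec:low} proves the lower bounds.

\subsection{Exact attribution}\label{ssec:attr}

To \emph{attribute} a response $x$ is to draw an index $j$ with probability $w_j(x)=p_j(x)/\sum_ip_i(x)$. We begin with two models $\pi,\mu$ and a response with $\pi(x)+\mu(x)>0$. For an interval $T\subseteq[n]$, let $\pi_T=\prod_{t\in T}\pi(x_t\mid x_{<t})$, define $\mu_T$ likewise, and let $S_T=\pi_T+\mu_T$. The procedure $\mathsf{Race}(T)$ is as follows.
\begin{itemize}
\item If $T=\{t\}$, repeatedly choose one of the two models uniformly and query it at $x_{<t}$. Return the first model that answers $x_t$.
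\item Otherwise, split $T$ into a left half $T_1$ and a right half $T_2$, with sizes differing by at most one. Repeatedly run both $\mathsf{Race}(T_1)$ and $\mathsf{Race}(T_2)$ until they return the same model, and return that model.
\end{itemize}
A race is slow when the two halves strongly favor different models. The next lemma shows that such responses are rare enough to pay for themselves.

\begin{lemma}\label{lem:race}
$\mathsf{Race}([n])$ returns $\pi$ with probability $\frac{\pi(x)}{\pi(x)+\mu(x)}$. Its expected number of queries $C(x)$ satisfies
\[
\sum_{x:\,\pi(x)+\mu(x)>0}(\pi(x)+\mu(x))\,C(x)\le16n^2K.
\]
\end{lemma}

\begin{proof}
If $S_T>0$, the same holds for every subinterval of $T$. By induction, $\mathsf{Race}(T)$ then returns the two models in the ratio $\pi_T:\mu_T$, and its halves agree with probability $S_T/(S_{T_1}S_{T_2})$. Let $C_T$ be its expected cost. We have $C_{\{t\}}=2/S_{\{t\}}$, and Wald's identity gives
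\[
C_T=\frac{S_{T_1}S_{T_2}}{S_T}(C_{T_1}+C_{T_2}).
\]
Put $W_T=S_TC_T$, with $W_T=0$ when $S_T=0$. Then
\begin{equation}\label{eq:rec}
W_T\le S_{T_2}W_{T_1}+S_{T_1}W_{T_2}.
\end{equation}
We claim that $\sum_{x_T}W_T\le4^{h+1}K$ whenever $|T|\le2^h$, for any fixed tokens preceding $T$. For a singleton, at most $2K$ tokens have $S_T>0$, and each contributes $2$. For a longer interval, sum~\eqref{eq:rec} over $x_{T_2}$ and then over $x_{T_1}$. Neither $S_{T_1}$ nor $W_{T_1}$ depends on $x_{T_2}$, and $\sum_{x_{T_2}}S_{T_2}=\sum_{x_{T_1}}S_{T_1}=2$. By induction, each of the two terms contributes at most $2\cdot4^hK$. Taking $h=\lceil\log_2n\rceil$ completes the proof.
\end{proof}

With $k$ models we cannot afford to race an arbitrary pair, since $x$ may be very unlikely under both. We only run races that involve the model which generated $x$.

\begin{lemma}\label{lem:attr}
Given $x$ and an index $i$ with $p_i(x)>0$, one can draw $J\sim w(x)$ exactly, with an expected number of queries $c(x,i)$ satisfying
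\[
\sum_{x,i}\frac{p_i(x)}k\,c(x,i)=O(kn^2K).
\]
\end{lemma}

\begin{proof}
Let $\rho_j=p_j(x)/p_i(x)$ and $\rho=\sum_j\rho_j\ge1$. For $j\ne i$, race $p_j$ against $p_i$ until $p_i$ wins, and let $G_j$ be the number of wins of $p_j$. Generate $G_i$ in the same way from a fair coin. The $G_j$ are independent geometric variables with
\[
\E G_j=\rho_j,\qquad\Var\,G_j=\rho_j+\rho_j^2,\qquad\E z^{G_j}=\frac1{1+\rho_j(1-z)}.
\]
A \emph{trial} draws two independent such vectors $(G_j)$ and $(G_j')$. It sets $\eta=1/(1+\sum_jG_j)$ and marks each $j$ independently with probability $1-(1-\eta)^{G_j'}$. If exactly one index is marked, we return it. Otherwise we start a new trial.

Given $\eta$, the marks are independent, and $j$ is marked with probability $\eta\rho_j/(1+\eta\rho_j)$. So the trial returns $j$ with probability $\eta\rho_j/\prod_l(1+\eta\rho_l)$. This is proportional to $\rho_j$, which proves exactness.

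Given $\eta$, the trial succeeds with probability at least $\eta\rho\,e^{-\eta\rho}$. The sum $G=\sum_jG_j$ has mean $\rho$ and second moment at most $3\rho^2$. The Paley--Zygmund inequality gives $\Pr[G\ge\rho/2]\ge\frac1{12}$, and Markov's inequality gives $\Pr[G\ge24\rho]\le\frac1{24}$. Hence $\eta\rho\in[\frac1{25},2]$ with probability at least $\frac1{24}$, and the expected number of trials is $O(1)$.

Let $C_{ij}(x)$ be the expected cost of a race between $p_i$ and $p_j$. Drawing $G_j$ takes $1+\rho_j$ races in expectation. Therefore
\[
p_i(x)\,c(x,i)\le O(1)\sum_{j\ne i}(p_i(x)+p_j(x))\,C_{ij}(x).
\]
Summing over $x$ and $i$ with Lemma~\ref{lem:race} gives the bound.
\end{proof}

This yields a replica source. Choose $I\in[k]$ uniformly, generate $X\sim p_I$, and let every replica, including $V_0$, be $kM_Xe_J$ for a fresh attribution $J$ obtained from $(X,I)$. A replica has mean $\mathbf p(X)$. Its value under $M$ is always $M_X$, so the starting law is correct. The unknown common factor $M_X$ is not needed to run Algorithm~\ref{alg:ml}.

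\begin{lemma}\label{lem:mom}
For this source, $A_\gamma^\gamma\le4Zk^{3\gamma/2}$ for $\gamma\in\{2,4\}$.
\end{lemma}

\begin{proof}
Fix $x$, write $w=w(x)$, and let $\widehat w$ be the empirical distribution of $r$ attributions. The error is $k|\Phi(\widehat w)-\Phi(w)|$. Let $y$ be the $s$-th smallest entry of $w$. Set $a_j=1$ if $w_j\le y$, and $a_j=y/w_j$ otherwise. We claim that
\[
|\Phi(\widehat w)-\Phi(w)|\le\max_ja_j|\widehat w_j-w_j|.
\]
To bound $\Phi(\widehat w)$ from above, average $\widehat w$ over the $s$ smallest coordinates of $w$, where $a_j=1$. To bound it from below, use $\Phi(\widehat w)\ge\Phi((a_j\widehat w_j)_j)$ and $\Phi(w)=\Phi((a_jw_j)_j)$ together with the Lipschitz property.

The binomial moment formulas give $\E|\widehat w_j-w_j|^\gamma\le4w_jr^{-\gamma/2}$, and $a_j^\gamma w_j\le y$. So the $\gamma$-th moment of the error is at most $4k^{\gamma+1}y\,r^{-\gamma/2}$. Finally, $y\le k\Phi(w)=\Phi(\mathbf p(x))/M_x$, whose mean under the mixture is $Z$, and $\gamma+1\le3\gamma/2$.
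\end{proof}

\subsection{Upper bounds}\label{ssec:up}

\begin{theorem}\label{thm:upper}
Problem~\ref{prob} can be solved with $O\big(k^4R\log^2(2R)\cdot\frac{n^2K}{\eps}\big)$ expected prefix sampler queries.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:ml} up to $R$ times with the source above, and return the first answer. By Lemma~\ref{lem:safe} and a union bound, this is $R$-safe.

Let $\delta_\ell=k^{3/2}2^{-\ell/2}$, and let $L$ be the least level with $\delta_L\le\eps/\sqrt R$. At most $b=\log_2(2R)$ levels $\ell<L$ have $\delta_\ell\le\eps$. Set
\[
m_\ell=\begin{cases}\delta_\ell^{3/2}\eps^{-1/2}&\text{if }\delta_\ell>\eps,\\ b\,\delta_\ell^2/\eps&\text{otherwise.}\end{cases}
\]
We apply Lemmas~\ref{lem:loss} and~\ref{lem:mom}. A level of the first kind loses $O(Z\eps\sqrt{\eps/\delta_\ell})$, using $\gamma=4$, and these losses form a geometric series with sum $O(Z\eps)$. A level of the second kind loses $O(Z\eps/b)$, using $\gamma=2$. The term $A_22^{-L/2}$ is at most $2\eps\sqrt{Z/R}\le\eps(Z+1/R)$. So one round is within distance $O(\eps(Z+1/R))$ of an ideal round. Coupling the rounds one at a time and using~\eqref{eq:target},
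\[
\TV(q,q_R^\star)\le c_R(Z)\cdot O\big(\eps(Z+1/R)\big)=O(\eps).
\]
Rescaling $\eps$ by a constant gives the required accuracy.

Since $2^\ell=k^3/\delta_\ell^2$, we have $\sum_{\ell<L}2^\ell m_\ell=O(k^3b^2/\eps)$. Given $X$, the attributions are independent of $I$, so the bound of Lemma~\ref{lem:safe} on their expected number also holds given $(X,I)$. By Wald's identity, a round then costs $n+O(k^3b^2/\eps)\,c(X,I)$ in conditional expectation. Lemma~\ref{lem:attr} gives $\E\,c(X,I)=O(kn^2K)$, and there are at most $R$ rounds.
\end{proof}

For two models, a random walk can replace the doubling schedule and gives a pointwise guarantee.

\begin{theorem}\label{thm:naf}
Let $Z=1-\TV(\pi,\mu)>0$ and $\eps\in(0,\frac12]$. Without knowing $Z$, one can use $O(\frac{n^2K}{\eps Z})$ expected prefix sampler queries to sample from a law $q$ on $\Sigma^n$ such that, for every $x$,
\[
(1-\eps)\frac{\min(\pi(x),\mu(x))}Z\le q(x)\le\frac1{1-\eps}\cdot\frac{\min(\pi(x),\mu(x))}Z.
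\]
\end{theorem}

\begin{proof}
Let $B=\lceil1/\eps\rceil$. A round draws $x\sim\frac12(\pi+\mu)$ and runs a walk from $0$, whose steps $\pm1$ are the outcomes of independent races on $x$. It accepts if the walk returns to $0$ before reaching $\pm B$. We repeat rounds until one accepts.

Let $y=\min(\pi(x),\mu(x))/(\pi(x)+\mu(x))$ and $z=y/(1-y)\le1$. Conditioning on the first step, the gambler's ruin formula gives the acceptance probability
\[
2y\cdot\frac{1+z+\dots+z^{B-2}}{1+z+\dots+z^{B-1}}\in\big[(1-\eps)2y,\ 2y\big].
\]
So a round outputs $x$ with probability between $1-\eps$ and $1$ times $\min(\pi(x),\mu(x))$. Normalizing gives the bounds on $q$, and the expected number of rounds is at most $2/Z$.

Reversing the order of the steps maps paths that end at $j\ne0$ without revisiting $0$ bijectively to paths that first reach $j$ at their last step, and it preserves probabilities. Hence each $j\ne0$ is visited at most once in expectation before the walk returns to $0$. A round therefore uses at most $2B$ races in expectation, for every $x$. By Lemma~\ref{lem:race}, its expected cost is at most $n+16Bn^2K$.
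\end{proof}

\subsection{Lower bounds}\label{ssec:low}

We may take $K$ even, at the cost of a constant factor. Let $\Sigma=[K/2]\times\{+,-\}$, and call $\{(j,+),(j,-)\}$ a \emph{pair}. In every instance below, each next-token distribution gives each pair probability $2/K$. A query \emph{hits} $x$ if, for some $t$, its prefix is $x_{<t}$ and its answer lies in the pair of $x_t$. Let $N$ be the total number of queries. Let $H$ be the number that hit the output, with $H=0$ if the sampler abstains.

Both lower bounds show that $H$ must be large. Although the sampler chooses its output after seeing the answers, this forces $N$ to be larger by a factor of order $K$.

\begin{lemma}\label{lem:hits}
On such instances, $\E H\le\frac4K\,\E N+n\log K$.
\end{lemma}

\begin{proof}
Assume $\E N<\infty$. For fixed $x$, let $H_x$ count the queries that hit $x$. Each query does so with conditional probability at most $2/K$, and $1+2(e-1)/K\le e^{4/K}$. So $\exp(H_x-4N/K)$ evolves as a nonnegative supermartingale, and its mean at termination is at most $1$. By Jensen's inequality,
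\[
\E\max_x(H_x-4N/K)\le\log\sum_x\E\exp(H_x-4N/K)\le n\log K.\qedhere
\]
\end{proof}

\paragraph{Hard instance construction.} Let $\tau\in(0,\frac12]$, $n'=\lceil n/2\rceil$ and $\alpha=2n'/\tau^2$. We define two random models. Under both, the first $n-n'$ tokens are uniform. For each later prefix $u$ and each $j\in[K/2]$, draw $\theta_{u,j}\sim\Bet(\alpha,\alpha)$ independently, and set
\[
\pi((j,+)\mid u)=\mu((j,-)\mid u)=\tfrac2K\,\theta_{u,j},\qquad
\pi((j,-)\mid u)=\mu((j,+)\mid u)=\tfrac2K(1-\theta_{u,j}).
\]
The instance consists of $s$ copies of $\pi$ and $k-s$ copies of $\mu$. Then
\begin{equation}\label{eq:kappa}
\Phi(\mathbf p(x))=(1-\kappa)\pi(x)+\kappa\min(\pi(x),\mu(x)),\qquad\kappa:=\min\Big(1,\frac{k-s}s\Big)\ge\frac1k.
\end{equation}
The log-likelihood ratio $\Lambda(x)=\log\frac{\pi(x)}{\mu(x)}$ is a sum of $n'$ terms $\pm\log\frac{\theta_{u,j}}{1-\theta_{u,j}}$, with distinct parameters.

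If $\vartheta\sim\Bet(a,b)$, the characteristic function of $\log\frac\vartheta{1-\vartheta}$ at $\xi$ is $\frac{\Gamma(a+\mathrm i\xi)\Gamma(b-\mathrm i\xi)}{\Gamma(a)\Gamma(b)}$. It is positive when $a=b$. By the product formula for $\Gamma$, its modulus is
\begin{equation}\label{eq:cf}
\exp\Big(-\frac{g_\xi(a)+g_\xi(b)}2\Big),\qquad g_\xi(a):=\sum_{l\ge0}\log\Big(1+\frac{\xi^2}{(a+l)^2}\Big).
\end{equation}
We measure how concentrated $\Lambda$ is with the test function
\[
F(x)=\cos(\Lambda(x)/\tau)-\varphi,\qquad F(\bot)=0,\qquad\varphi:=\exp\big(-n'g_{1/\tau}(\alpha+\tfrac12)\big).
\]
Its values lie in an interval of length $2$ that contains $0$. The next two lemmas compare its mean under an arbitrary sampler and under the target. All expectations include the random instance.

\begin{lemma}\label{lem:alg}
The output $X$ of any sampler satisfies $\E F(X)\le\frac{3\tau^2}{2n^2}\,\E H$.
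\end{lemma}

\begin{proof}
Condition on the sampler's randomness and on all answers. The likelihood factorizes, so the parameters remain independent. The law of $\theta_{u,j}$ is $\Bet(\alpha+h,\alpha+h')$, where $h+h'$ counts the answers in pair $j$ at prefix $u$.

Write $g=g_{1/\tau}$. This function is decreasing, and for $a\ge\alpha\ge1$,
\[
|g'(a)|\le\frac2{\tau^2}\sum_{l\ge0}\frac1{(a+l)^3}\le\frac3{\tau^2\alpha^2}\le\frac{3\tau^2}{n^2}.
\]
Suppose $X\ne\bot$. By~\eqref{eq:cf}, the conditional mean of $\cos(\Lambda(X)/\tau)$ is at most $e^{-y}$ for some $y\ge0$ with
\[
y\ge n'g(\alpha)-\frac{3\tau^2}{2n^2}H\ge n'g(\alpha+\tfrac12)-\frac{3\tau^2}{2n^2}H.
\]
Since $e^{-y}$ is decreasing and $1$-Lipschitz on $[0,\infty)$, this mean is at most $\varphi+\frac{3\tau^2}{2n^2}H$.
\end{proof}

\begin{lemma}\label{lem:target}
There is a universal $c_0>0$ such that if $n\ge30$ and $\tau\le c_0\kappa$, then for every $R\in\{1,2,\dots,\infty\}$,
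\[
\E\sum_xq_R^\star(x)F(x)\ge\frac{\kappa\tau}{40}.
\]
\end{lemma}

\begin{proof}
Let $Y=\frac1\tau\sum_{t=1}^{n'}\log\frac{\vartheta_t}{1-\vartheta_t}$, where the $\vartheta_t$ are independent $\Bet(\alpha+\frac12,\alpha+\frac12)$ variables. Weighting a $\Bet(\alpha,\alpha)$ variable $\theta$ by $\sqrt{\theta(1-\theta)}$ produces this law. Hence, for any function $h$ for which the expectations exist,
\begin{equation}\label{eq:tilt}
\E\sum_x\sqrt{\pi(x)\mu(x)}\,h(\Lambda(x)/\tau)=\beta\,\E h(Y),\qquad\beta:=\big(2\,\E\sqrt{\theta(1-\theta)}\big)^{n'}\le1.
\end{equation}
We have $2\,\E\sqrt{\theta(1-\theta)}\ge\E[4\theta(1-\theta)]=1-\frac1{2\alpha+1}$, so $\beta\ge1-\tau^2/4$. The variable $Y$ is symmetric, $\E\cos Y=\varphi$, and
\[
\E Y^2=\alpha\sum_{l\ge0}(\alpha+\tfrac12+l)^{-2}\in\Big[\frac\alpha{\alpha+1/2},\,1\Big].
\]

\emph{A Gaussian limit.} The characteristic function of $Y$ at $z$ is $\exp(-n'g_{z/\tau}(\alpha+\frac12))$. As $\tau\to0$, both $\alpha$ and $\tau\alpha$ tend to infinity uniformly in $n'$, so it tends to $e^{-z^2/2}$. Thus $Y$ converges in law to a standard Gaussian $G$, however $n'$ varies. Its second moment is bounded, so $\Cov(\cos Y,|Y|)\to\Cov(\cos G,|G|)$.

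The function $\psi(z)=\int_0^\infty e^{-t^2/2}\sin(zt)\,\dd t$ satisfies $\psi'=1-z\psi$, so $\psi(1)=e^{-1/2}\int_0^1e^{z^2/2}\dd z\ge e^{-1/2}$. Integration by parts now gives
\[
\Cov(\cos G,|G|)=\sqrt{2/\pi}\,\big(1-\psi(1)-e^{-1/2}\big)\le\sqrt{2/\pi}\,(1-2e^{-1/2})<-\tfrac16.
\]
(In this display $\pi$ is the usual constant.) We choose $c_0\le\frac1{50}$ small enough that $\Cov(\cos Y,|Y|)\le-\frac16$ whenever $\tau\le c_0$.

\emph{One round.} Let $\Psi=\sum_x\Phi(\mathbf p(x))F(x)$. By~\eqref{eq:kappa},~\eqref{eq:tilt} and the symmetry of $Y$,
\[
\E\Psi=\beta\,\E\Big[(\cos Y-\varphi)\Big((1-\kappa)\cosh\frac{\tau Y}2+\kappa e^{-\tau|Y|/2}\Big)\Big].
\]
The first factor has mean zero and absolute value at most $2$. Applying~\eqref{eq:tilt} to $\sum_x\pi(x)=1$ gives $\E\cosh(\tau Y/2)=1/\beta$. Since $\cosh\ge1$, the $\cosh$ term contributes at least $-2(1-\beta)\ge-\tau^2/2$. Since $|e^{-a}-1+a|\le a^2/2$ for $a\ge0$, the other term contributes at least $\beta\kappa(\tau/12-\tau^2/4)$. As $\tau\le\kappa/50$, we obtain $\E\Psi\ge\kappa\tau/20$.

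\emph{Several rounds.} We must bound $\E[c_R(Z)\Psi]$, and we first show that $Z=1-\kappa\TV(\pi,\mu)$ is concentrated. The distance $\TV(\pi,\mu)$ is the average of $K^{n-n'}\ge2^{15}$ independent distances, one for each choice of the uniform tokens. Each has second moment at most $2(1-\beta)\le\tau^2$, by the inequality $\TV(P,Q)^2\le2(1-\sum\sqrt{PQ})$. So $\bar z=\E Z\ge\frac12$, and $\E|Z-\bar z|\le2^{-7.5}\kappa\tau\le\kappa\tau/160$.

Every term of $c_R$ is nonincreasing, so $|c_R(Z)-c_R(\bar z)|\le|1/Z-1/\bar z|$. Using $|\Psi|\le2Z$ and $c_R\ge1$,
\[
\E[c_R(Z)\Psi]\ge c_R(\bar z)\,\E\Psi-\frac2{\bar z}\,\E|Z-\bar z|\ge\frac{\kappa\tau}{20}-\frac{\kappa\tau}{40}.\qedhere
\]
\end{proof}

We can now prove the lower bound in Theorem~\ref{thm:intro-sample}.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds, with $\kappa$ as in~\eqref{eq:kappa}. Let $n\ge30$, $2\le K\le2^n$, $\eps\le c\kappa^2$ and $R\in\{1,2,\dots,\infty\}$. If a sampler has $\TV(q,q_R^\star)\le\eps$ on every instance with $Z>0$, then on some instance it makes $\Omega(\kappa^2n^2K/\eps)$ expected prefix sampler queries.
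\end{theorem}

\begin{proof}
Take $\tau=160\eps/\kappa$, which is at most $c_0\kappa$ if $c$ is small. By Lemma~\ref{lem:target}, the mean of $F$ under the target is at least $4\eps$. Since $F$ has a range of length at most $2$, the sampler has $\E F(X)\ge2\eps$. Lemma~\ref{lem:alg} gives
\[
\E H\ge\frac{4\eps n^2}{3\tau^2}=\Omega\Big(\frac{\kappa^2n^2}\eps\Big).
\]
For small $c$ this is at least $2n^2\ge2n\log K$. Lemma~\ref{lem:hits} then gives $\E N\ge\frac K8\,\E H$.
\end{proof}

Our second lower bound does not refer to $q_R^\star$. It uses the fact that safety must hold for every individual response.

\begin{theorem}\label{thm:lower-safe}
Let $K\ge2$ be even, $R\ge1$, and $n\ge16k\log(2R)\log K$. Suppose that an $R$-safe sampler answers with probability at least $\frac12$ when all $k$ models are uniform on $\Sigma^n$. Then on this instance it makes at least $\frac{n^2K}{64k\log 2R}$ expected prefix sampler queries.
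\end{theorem}

\begin{proof}
Let $a=2\log(2R)/n$, so that $ka\le\frac12$. For $x\in\Sigma^n$ and $i\in[k]$, perturb the uniform instance as follows. At each prefix $x_{<t}$, model $j$ gives $x_t$ probability $(1+a_j)/K$ and gives the other token of its pair probability $(1-a_j)/K$. Here $a_i=(k-1)a$, and $a_j=-a$ for $j\ne i$. Since $s<k$, the perturbed instance has $\Phi(\mathbf p(x))=(1-a)^nK^{-n}$.

Let $\mathcal L_{x,i}$ be the likelihood ratio of the transcript between the perturbed and uniform instances. All expectations below are under the uniform instance. Safety on the perturbed instance says that
\[
\E[\mathcal L_{x,i}\,\ind(X=x)]\le Re^{-an}K^{-n}.
\]
A query that does not hit $x$ contributes the factor $1$ to $\prod_i\mathcal L_{x,i}$. A query that hits $x$ contributes
\[
(1\pm(k-1)a)(1\mp a)^{k-1}\ge e^{-k^2a^2},
\]
where we used $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. By the AM--GM inequality, $\frac1k\sum_i\mathcal L_{x,i}\ge e^{-ka^2H}$ on the event $X=x$. Averaging over $i$ and summing over $x$,
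\[
Re^{-an}\ge\E\big[e^{-ka^2H}\,\ind(X\ne\bot)\big]\ge\tfrac12\exp(-2ka^2\,\E H).
\]
The last step is Jensen's inequality conditioned on $X\ne\bot$. Rearranging gives $\E H\ge\frac{n^2}{8k\log2R}\ge2n\log K$, and Lemma~\ref{lem:hits} completes the proof.
\end{proof}

\section{Consensus Sampling via Noisy Prefix Distribution Queries}

For the oracle of Definition~\ref{def:noisy}, we use the empirical models of~\cite{PTXZ} as replicas. Only their second moments are controlled, which costs a logarithmic factor in Section~\ref{ssec:nup}. Section~\ref{ssec:nlow} transfers the lower bound.

\subsection{Upper bound}\label{ssec:nup}

Let $r_0=\max(1,\lceil n\sigma^2\rceil)$. The empirical model $\widehat p_i$ uses, at each prefix, the average of $r_0$ oracle answers as its next-token distribution. Only the prefixes that we visit need to be queried. A replica at $x$ is $(\widehat p_1(x),\dots,\widehat p_k(x))$ for fresh empirical models. It costs $knr_0$ queries, and its mean is $\mathbf p(x)$ by independence across prefixes.

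For the starting pair, choose $I\in[k]$ uniformly, generate $X$ from $\widehat p_I$, and evaluate $V_0$ using \emph{this same} $\widehat p_I$ and fresh empirical models for the other indices. Given the empirical models, $X=x$ has probability $\frac1k\sum_i\widehat p_i(x)$. This is the required starting law.

\begin{theorem}\label{thm:noisy}
Problem~\ref{prob} can be solved with $O\big(kRn+k^3R^2\log^2(\frac{kR}\eps)\cdot\frac{n^2\sigma^2}\eps\big)$ expected noisy prefix distribution queries.
\end{theorem}

\begin{proof}
At any prefix $u$, we have $\sum_a\E[\widehat p_i(a\mid u)^2]/p_i(a\mid u)\le1+\sigma^2/r_0$, where sums run over the support. As in~\cite{PTXZ}, summing over the tokens from last to first gives
\[
\sum_x\frac{\Var[\widehat p_i(x)]}{p_i(x)}\le\Big(1+\frac{\sigma^2}{r_0}\Big)^n-1\le\frac{2n\sigma^2}{r_0}.
\]
Since $\err_x(v)\le2\|v-\mathbf p(x)\|_2/M_x$ and $M_x\ge p_i(x)/k$, it follows that $A_2\le A$, where $A^2:=8k^2n\sigma^2/r_0\le8k^2$.

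Let $\eta=\eps/(145R)$. Take the least $L\ge0$ with $A2^{-L/2}\le\eta$, so that $L=O(\log\frac{kR}\eps)$, and set $m_\ell=LA^22^{-\ell}/\eta$. By Lemma~\ref{lem:loss} with $\gamma=2$, a round of Algorithm~\ref{alg:ml} is within distance $\eta+144\eta=\eps/R$ of an ideal round. Returning the first answer among at most $R$ rounds is therefore $R$-safe and within distance $\eps$ of $q_R^\star$. By Lemma~\ref{lem:safe}, each round uses at most $1+L^2A^2/\eta$ replicas in expectation. Multiplying by $Rknr_0$ gives the bound.
\end{proof}

\subsection{Lower bound}\label{ssec:nlow}

\begin{corollary}\label{cor:noisy}
Let $n$, $\eps$ and $R$ be as in Theorem~\ref{thm:lower}, and let $0\le\sigma^2<2^n$. Achieving $\TV(q,q_R^\star)\le\eps$ for all models and all noisy oracles of relative variance $\sigma^2$ requires $\Omega(n+\kappa^2n^2\sigma^2/\eps)$ expected queries.
\end{corollary}

\begin{proof}
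If $\sigma^2\ge1$, a prefix sampler with $K=\lfloor\sigma^2\rfloor+1$ is a valid noisy oracle. If $0<\sigma^2<1$, take $K=2$ and answer each query with the empirical distribution of $\lceil1/\sigma^2\rceil\le2/\sigma^2$ samples. In both cases, Theorem~\ref{thm:lower} gives the second term.

For the first term, let all models equal one deterministic binary model, whose next token at each prefix is chosen independently at random. The oracle is exact, and $q_R^\star$ is a point mass. A response produced after fewer than $n$ queries has an unqueried prefix, so it is correct with conditional probability at most $\frac12$. Hence $\Pr[N\ge n]\ge1-2\eps$.
\end{proof}

\section{Conclusion}

The guarantees of consensus sampling and near access-free generation do not require exact probabilities. Next-token samples suffice to keep them with no additive slack. For fixed $k$ and $R$, the cost rises from $\Theta(n)$ exact logit queries to $\Theta(n^2K/\eps)$ samples, and no safe sampler that usually answers on identical models avoids the quadratic dependence on $n$.

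We close with the questions that our bounds leave open.
\begin{enumerate}
\item What is the optimal joint dependence on $k$, $s$ and $R$, and on $1/Z$ in Theorem~\ref{thm:naf}?
\item Can the factor $\log^2\frac1\eps$ be removed for noisy logits?
\item Our oracles answer independently from fixed laws. What can be guaranteed when the unsafe models may adapt their answers to earlier queries?
\end{enumerate}

\end{document}
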